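# When Do Heterogeneous Experiments Say Nothing? A Complete Criterion for Vacuous Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

General transportability decides whether a conditional causal effect is determined by observations and experiments from heterogeneous domains. A negative answer certifies that *some* two models agree on the data and differ on the effect. It does not say whether the data actually collected restrict the effect at all. We show that, for variables on a bounded interval with positive continuous conditional densities, the graph decides this question too, and the answer is the same for all data. The deciding structure is called a *grove*. If a grove exists, every model can be modified, without changing any available distribution, so that the effect comes arbitrarily close to any prescribed law. If none exists, the data bound the density of the effect above and away from zero. A polynomial-time algorithm finds the grove or the bounds, and determines which treatment and subgroup contrasts are restricted. For finite variables we prove a second complete criterion, in which hedges play no part.

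## 1 Introduction

Evidence about a treatment is seldom collected in the population where it will be used. An analyst typically holds a few trials and surveys from other places, each sharing only some mechanisms with the population of interest. She would like to compute the effect from them. Failing that, she would like to exclude some of its values.

The first task is well understood. Complete criteria are known for one observational distribution (Tian and Pearl 2002; Shpitser and Pearl 2006), for several domains (Bareinboim and Pearl 2014), and for arbitrary experiments (Lee, Correa, and Bareinboim 2019). Lee, Correa, and Bareinboim (2020) unified these settings as *g-transportability*. Their obstruction, the *s-thicket*, is built on a set of confounded variables that every study misses for one of three reasons: the domain differs on the set, the experiment intervenes on it, or a hedge surrounds it. Kivva et al. (2022) and Kivva, Etesami, and Kiyavash (2023) gave completeness proofs with positive models for arbitrary experiments in one domain.

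These theorems leave open how much survives an s-thicket. For finite variables, bounds can be computed from given data (Manski 1990; Balke and Pearl 1997; Duarte et al. 2024), also across domains (Jalaldoust, Bellot, and Bareinboim 2024). Methods for continuous variables restrict the response functions (Kilbertus, Kusner, and Silva 2020) or the possible shifts (Felekis et al. 2026). The closest negative results concern particular graphs. Gunsilius (2021), proving a conjecture of Pearl (1995), showed by a discontinuous construction that an instrument has no testable implications when the treatment is continuous. Melnychuk, Frauen, and Feuerriegel (2023) showed that bounds on certain counterfactuals of a continuous outcome are uninformative. We know of no characterization of the g-transportability instances whose bounds are vacuous.

Our contributions are as follows. (1) We give a necessary and sufficient graphical criterion for a conditional effect to be vacuous, for arbitrary diagrams, discrepancies, and experiments. It holds at every continuous model. (2) We give a sound and complete algorithm for the criterion, which also settles contrasts between treatments and between subgroups. (3) We characterize when positive data on finite variables can leave the bounds vacuous. The three clauses of an s-thicket have equal force for continuous variables, while only the first two matter for finite ones.

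### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram on $\mathbf V$ with directed and bidirected edges. For $\mathbf A\subseteq\mathbf V$, the set $Pa(\mathbf A)$ consists of $\mathbf A$ and its parents. A *root* of $\mathbf A$ is a member with no child in $\mathbf A$. A nonempty set is *connected* if the bidirected edges inside it connect it. The maximal connected subsets of $\mathbf A$ are its *C-components*, and $\mathcal C(\mathbf A)$ is their collection.

Domains are indexed by $i$, with target $*$. The set $\Delta^i$ lists the variables on which domain $i$ may differ from the target, and $\Delta^*=\emptyset$. A *study* $(i,\mathbf Z)$ supplies the distributions $P^i_{\mathbf z}$ for all $\mathbf z$. A finite list of studies is fixed, and their distributions are the *data*.

Except in Thm. 2, all variables take values in $[0,1]$, and a *model* specifies the following in each domain.

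- There are finitely many independent unobserved confounders, with values in compact metric spaces. Two variables may read the same confounder only if a bidirected edge joins them.
- Each variable has a jointly continuous, strictly positive conditional density $p^i_V(v\mid\mathbf{pa}_V,\mathbf u_V)$.
- If $V\notin\Delta^i$, its density, its confounders, and their laws are those of the target.

Sampling with private noise turns these into structural causal models. Two models are *equivalent* if their data coincide.

Put $Q^i[\mathbf A]=\mathbb E\prod_{V\in\mathbf A}p^i_V$, with the expectation over the confounders. This is a positive continuous function of the values of $Pa(\mathbf A)$, and study $(i,\mathbf Z)$ supplies $Q^i[\mathbf V\setminus\mathbf Z]$. We use two standard facts (Tian 2002).

**(Q1)** If $V$ is a root of $\mathbf A$, then $\int Q[\mathbf A]\,dv=Q[\mathbf A\setminus\{V\}]$.

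**(Q2)** $Q[\mathbf A]=\prod_{\mathbf C\in\mathcal C(\mathbf A)}Q[\mathbf C]$. Each factor is determined by $Q[\mathbf A]$, through (Q1) and the identity $Q[\mathbf C]=\prod_{V\in\mathbf C}Q[\mathbf A^{\le V}]/Q[\mathbf A^{<V}]$ for a topological order.

## 2 Towards Vacuous Transport

Fix disjoint sets $\mathbf X$, $\{Y\}$, and $\mathbf W$. Write $\mathbf T=\mathbf X\cup\mathbf W$ and $\mathbf F=\mathbf V\setminus(\mathbf T\cup\{Y\})$. A value $\mathbf t=(\mathbf x,\mathbf w)$ is a *stratum*, and $q_{\mathbf t}(y)$ denotes the density of $P^*_{\mathbf x}(y\mid\mathbf w)$.

**Definition 1** (Vacuous and Bounded Effects). Fix a model $\mathcal M$ and a stratum $\mathbf t$, and let $q_{\mathbf t}$ range over all models equivalent to $\mathcal M$. The effect is *vacuous* at $\mathcal M$ if these laws are weakly dense among the probability measures on $[0,1]$. It is *bounded* at $\mathcal M$ if they all satisfy $\Lambda^{-1}\le q_{\mathbf t}\le\Lambda$ for one finite $\Lambda$.

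The two properties exclude each other. It is not evident that one of them must hold, or that the choice is independent of $\mathcal M$.

For connected $\mathbf C$, let $\mathbb H(\mathbf C)$ be the family of connected supersets of $\mathbf C$ whose roots all lie in $\mathbf C$. It contains $\mathbf C$ and is closed under unions. Its other members are the *hedges* for $\mathbf C$, in the formulation of Akbari, Etesami, and Kiyavash (2022).

**Definition 2** (Obstructed and Disturbed Sets). A connected set $\mathbf C$ is *obstructed* if every study $(i,\mathbf Z)$ satisfies at least one of the following:

- (a) $\Delta^i\cap\mathbf C\ne\emptyset$;
- (b) $\mathbf Z\cap\mathbf C\neq\emptyset$;
- (c) some hedge for $\mathbf C$ is disjoint from $\mathbf Z$.

It is *disturbed* if every study satisfies (a) or (b).

These are the three clauses of an s-thicket, read for one set. The next lemma restates Tian's identification procedure.

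**Lemma 1.** *Let $\mathbf C\subseteq\mathbf D$ be connected. Deleting from $\mathbf D$ a root outside $\mathbf C$, or a C-component disjoint from $\mathbf C$, preserves every hedge for $\mathbf C$ inside $\mathbf D$. If no such deletion is possible, then $\mathbf D\in\mathbb H(\mathbf C)$. Consequently, if $\mathbf C$ is not obstructed, the data determine $Q^*[\mathbf C]$.*

*Proof.* Let $\mathbf A\subseteq\mathbf D$ be a hedge. A root of $\mathbf D$ that lies in $\mathbf A$ is a root of $\mathbf A$, so it lies in $\mathbf C$. A C-component of $\mathbf D$ that meets $\mathbf A$ contains $\mathbf A$, and hence $\mathbf C$. This proves the first claim, and the second is the definition of $\mathbb H(\mathbf C)$.

For a study violating (a), (b), and (c), deletions therefore reduce $\mathbf V\setminus\mathbf Z$ to $\mathbf C$. By (Q1) and (Q2), the study determines $Q^i[\mathbf C]=Q^*[\mathbf C]$. □

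As a running example, take $X\to A\to M\to Y$ with $A\leftrightarrow Y$. The target has no data, and two sources supply all experiments. In Scenario I their discrepancy sets are $\{A\}$ and $\{Y\}$. In Scenario II they are $\{A,M\}$ and $\{M,Y\}$. In both scenarios $P^*_x(a)$ and $P^*_m(y)$ are known exactly, and the obstructed set $\{A,Y\}$ prevents the transport of $P^*_x(y)$. We will see that the effect is always bounded in Scenario I and always vacuous in Scenario II.

## 3 A Graphical Criterion for Vacuous Transport

We treat continuous variables first (Sec. 3.1) and then finite ones (Sec. 3.2). Full proofs are in the Appendices.

### 3.1 Vacuous Effects with Continuous Variables

Call two C-components $\mathbf C,\mathbf C'$ *linked* if $Pa(\mathbf C)\cap Pa(\mathbf C')\not\subseteq\mathbf T$.

**Definition 3** (Grove). A set $\mathbf B\subseteq\mathbf V\setminus\mathbf X$ is a *grove* for $P^*_{\mathbf x}(y\mid\mathbf w)$ if:

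- **(G1)** $Y\in Pa(\mathbf B)$, and every root of $\mathbf B$ lies in $\{Y\}\cup\mathbf W$;
- **(G2)** every $\mathbf C\in\mathcal C(\mathbf B)$ is obstructed, and every hedge for $\mathbf C$ meets $\mathbf X$;
- **(G3)** links connect $\mathcal C(\mathbf B)$.

One obstructed component can defeat exact transport even if its influence reaches the outcome through known mechanisms. In a grove, obstructed components cover the entire route.

**Theorem 1.** *Let $\mathbf B$ be a grove and $\mathcal M$ any model. Let $\mathbf t_1,\dots,\mathbf t_L$ be strata with distinct restrictions to $\mathbf T\cap Pa(\mathbf B)$, and let $\nu_1,\dots,\nu_L$ be any probability measures on $[0,1]$. There is a sequence of models equivalent to $\mathcal M$ along which $q_{\mathbf t_l}\to\nu_l$ weakly for every $l$.*

*Proof sketch.* The factor of an obstructed set can be perturbed while the data stay exactly fixed. The relative size of the perturbation is small but independent of the model. We use rapidly oscillating perturbations, whose oscillations cancel only when all components of the grove act together. A weak signal then reaches $Y$. Each repetition at a fresh frequency adds a signal of the same strength, and enough repetitions control $Y$. □

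Together with Thm. 3 in Sec. 4, this yields the criterion.

**Corollary 1.** *If a grove exists, the effect is vacuous at every model and stratum. Otherwise it is bounded at every model and stratum.*

**Corollary 2.** *Fix a model, a stratum, and a set $\mathbf Y$ of outcomes. The sharp bounds on $\mathbb E^*_{\mathbf x}[\varphi(\mathbf Y)\mid\mathbf w]$ are $\min\varphi$ and $\max\varphi$ for every continuous $\varphi$ if and only if each $Y\in\mathbf Y$ has a grove.*

In Scenario II, the set $\{A,M,Y\}$ is a grove with components $\{A,Y\}$ and $\{M\}$. Suppose the studies even establish that $P^*_x(a)$ does not vary with $x$ and that $P^*_m(y)$ does not vary with $m$. The average effect of one dose of $X$ against another still has sharp bounds $-1$ and $1$.

Conditioning behaves differently here than in exact transport. For a query in which every conditioning variable has an active backdoor path to the outcome, failure to transport $P^*_{\mathbf x}(\mathbf w)$ implies failure to transport $P^*_{\mathbf x}(y\mid\mathbf w)$ (Lee, Correa, and Bareinboim 2020, Thm. 2). Vacuity is not inherited in this way. Take $W\leftarrow A\to Y$, with one observational source that differs on $W$. Then $P^*(w)$ is vacuous and $P^*(y\mid w)$ is bounded.

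### 3.2 Vacuous Effects with Finite Variables

For finite variables the answer can depend on the data. Take $W\leftrightarrow Y$ with binary variables whose marginals come from separate sources. Uniform marginals do not restrict $P^*(y\mid w)$, whereas $P^*(y)=P^*(w)=0.9$ forces it to be at least $8/9$. The graph still decides whether vacuous bounds can occur.

**Theorem 2.** *Let all variables take $k\ge2$ values, with strictly positive conditional probabilities.*

1. *Suppose some $\mathbf B\subseteq\mathbf V\setminus\mathbf X$ satisfies (G1) and all its C-components are disturbed. When the available distributions are uniform, every $P^*_{\mathbf x}(y\mid\mathbf w)$ has sharp bounds $0$ and $1$.*
2. *Otherwise, every model satisfies $P^*_{\mathbf x}(y\mid\mathbf w)\ge\lambda^{|\mathbf V|}/k$ for all $\mathbf x,y,\mathbf w$, where $\lambda$ is the smallest probability in its data.*

## 4 A Sound and Complete Algorithm for Vacuous Transport

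Alg. 1 removes every factor that the data determine. Each removal can create new roots, and deleting these can split an obstructed component into pieces that are no longer obstructed.

> **Algorithm 1** PRUNE
>
> 1. Set $\mathbf B\leftarrow\mathbf V\setminus\mathbf X$ and $\Lambda\leftarrow1$.
> 2. Apply Lines 3 and 4 in any order until neither applies.
> 3. Delete from $\mathbf B$ a root that is not in $\{Y\}\cup\mathbf W$.
> 4. Delete from $\mathbf B$ some $\mathbf C\in\mathcal C(\mathbf B)$ that is not obstructed, and multiply $\Lambda$ by $\max Q^*[\mathbf C]/\min Q^*[\mathbf C]$.
> 5. Let $\mathbf K$ be the union of the components $\mathbf C\in\mathcal C(\mathbf B)$ with $Y\in Pa(\mathbf C)$ and all components reachable from them by links.
> 6. Return $\mathbf K$ and $\Lambda$.

The set $\mathbf K$ is computed without numerical data. By Lemma 1, $\Lambda$ is a formula in the data, so it has the same value in equivalent models.

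In Scenario I, the algorithm deletes $\{M\}$, then the new root $A$, and then $\{Y\}$, which is not obstructed. Hence $\mathbf K=\emptyset$. In Scenario II it deletes nothing.

**Theorem 3.** PRUNE *is sound and complete in the following sense.*

1. *If $\mathbf K=\emptyset$, then $\Lambda^{-1}\le q_{\mathbf t}\le\Lambda$ for all $\mathbf t$.*
2. *If $\mathbf t$ and $\mathbf t'$ agree on $\mathbf T\cap Pa(\mathbf K)$, then $\Lambda^{-2}\le q_{\mathbf t}/q_{\mathbf t'}\le\Lambda^2$.*
3. *If $\mathbf K\ne\emptyset$, then $\mathbf K$ is a grove.*

*Proof.* (soundness) Put $I_{\mathbf D}(y,\mathbf t)=\int Q^*[\mathbf D]\,d\mathbf f$, integrating over all of $\mathbf F$. Initially $I_{\mathbf B}$ is the density of $P^*_{\mathbf x}(y,\mathbf w)$. Line 3 leaves $I_{\mathbf B}$ unchanged, by (Q1) and because the remaining factor does not involve the deleted variable. At Line 4, (Q2) gives
$$\min Q^*[\mathbf C]\cdot I_{\mathbf B\setminus\mathbf C}\;\le\; I_{\mathbf B}\;\le\;\max Q^*[\mathbf C]\cdot I_{\mathbf B\setminus\mathbf C}.$$

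For the final $\mathbf B$, the sets $Pa(\mathbf K)$ and $Pa(\mathbf B\setminus\mathbf K)$ meet only inside $\mathbf T$, and the second omits $Y$. Thus $I_{\mathbf B}=I_{\mathbf K}I_{\mathbf B\setminus\mathbf K}$, where the last factor is free of $y$. Normalizing over $y$ gives
$$\Lambda^{-1}J\le q_{\mathbf t}\le\Lambda J,\qquad J=\frac{I_{\mathbf K}(y,\mathbf t)}{\int I_{\mathbf K}(y',\mathbf t)\,dy'}.$$
The function $J$ depends on $\mathbf t$ only through $Pa(\mathbf K)$, and $J=1$ if $\mathbf K=\emptyset$. Items 1 and 2 follow.

(completeness) Let $\mathbf K\neq\emptyset$. Line 5 gives $Y\in Pa(\mathbf K)$ and (G3). Any $V\in\mathbf K\setminus(\{Y\}\cup\mathbf W)$ has a child in the final $\mathbf B$. That child lies in the component of $V$ or in one linked to it through $V$, so it lies in $\mathbf K$. This proves (G1).

Each $\mathbf C\in\mathcal C(\mathbf K)$ is obstructed, because Line 4 no longer applies. By Lemma 1, a hedge for $\mathbf C$ that avoided $\mathbf X$ would have survived every deletion. This contradicts the maximality of $\mathbf C$ as a connected subset of the final $\mathbf B$, and (G2) follows. □

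**Corollary 3.** *Fix any model and two strata. If they differ on $\mathbf T\cap Pa(\mathbf K)$, the difference between their mean outcomes has sharp bounds $-1$ and $1$. Otherwise its absolute value is at most $1-\Lambda^{-2}$.*

*Proof.* In the first case, apply Thm. 1 to $\mathbf K$ with point masses at $0$ and $1$. In the second, Thm. 3 bounds the total variation distance between the two laws by $1-\Lambda^{-2}$. □

Relative risks can therefore be bounded when the risks themselves are vacuous. This happens in $X\to M\to Y$ with one observational source that differs on $Y$. There $\mathbf K=\{Y\}$ and $X\notin Pa(\mathbf K)$.

## 5 Conclusions

We asked what heterogeneous studies still say about an effect that cannot be transported. For continuous variables, the effect is either vacuous for all data or bounded for all data, and groves separate the two cases (Cor. 1). Whenever a nontrivial bound exists, one can be derived from (Q1), (Q2), and the replacement of a known factor by its minimum or maximum (Thm. 3). For finite variables, only discrepancies and interventions can make bounds vacuous (Thm. 2).

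The constant $\Lambda$ is not claimed to be sharp, and we have not treated diagrams that mix finite and continuous variables. The models of Thm. 1 are positive and continuous, but no density floor or modulus of continuity is imposed uniformly on them. When a grove exists, any nontrivial bound must come from an additional assumption, such as one of these.

## A Appendices

### A.1 Construction of Equivalent Models

The construction draws on several earlier ideas. Parities on bidirected trees come from Shpitser and Pearl (2006), and separate bits for overlapping hedges from Lee, Correa, and Bareinboim (2019). Evans (2018) analyzes latent-variable models through perturbations of the uniform distribution. Shah and Peters (2020) hide information in the fine digits of a continuous variable, and Eq. (3) below is a variant of the classical Riesz product. Our task is to preserve all studies exactly, at an arbitrary model, in a way that can be repeated without loss.

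#### A Perturbation That No Study Detects

**Lemma 2.** *There is $\delta\in(0,1/2]$, depending only on $\mathcal G$, with the following property. Fix a model, an obstructed set $\mathbf C$ with root set $\mathbf R$, and continuous functions $\phi_V(v)\in[-1,1]$ for $V\in Pa(\mathbf C)$. Let $h_1(v)=\cos2\pi\omega v$ and $h_2(v)=\sin2\pi\omega v$. Suppose their means $c_1,c_2$ under every $p^i_V(\cdot\mid\mathbf{pa}_V,\mathbf u_V)$ satisfy $c_1^2+c_2^2\le1/4$. Put*
$$\tilde\phi_V=\phi_V-\int\phi_V\,p^*_V\,dv,\qquad \psi=\prod_{V\in\mathbf R}\tilde\phi_V\prod_{V\in Pa(\mathbf C)\setminus\mathbf R}\phi_V .$$
*Then there is an equivalent model, with densities $\hat p^i_V$ and finitely many new binary confounders $\sigma$, such that:*

1. *If $\mathbf D\supseteq\mathbf C$ contains no hedge for $\mathbf C$, then $\mathbb E_\sigma\prod_{V\in\mathbf D}\hat p^*_V=(1+\delta\psi)\prod_{V\in\mathbf D}p^*_V$.*
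2. *The ratio $\hat p^i_V/p^i_V$ is a linear combination of $1$, $h_1(v)$, $h_2(v)$ and, if $V\in\mathbf R$, $\phi_V(v)$. Its coefficients are free of $v$ and are bounded by a constant depending only on $\mathcal G$.*

*Proof.* Define the Möbius coefficients $\mu$ on $\mathbb H(\mathbf C)$ recursively by $\sum_{\mathbf A'\subseteq\mathbf A}\mu(\mathbf A')=\mathbf 1[\mathbf A=\mathbf C]$. The family is closed under unions, so each $\mathbf D\supseteq\mathbf C$ contains a largest member. Therefore
$$\sum_{\mathbf A\in\mathbb H(\mathbf C),\ \mathbf A\subseteq\mathbf D}\mu(\mathbf A)=\mathbf 1[\mathbf D\text{ contains no hedge for }\mathbf C].\tag{1}$$

*Writing $\psi$ through local factors of mean zero.* For each variable and domain, put $\rho=1-c_1^2-c_2^2$, $h_3=1$, and
$$g_{V,1}=\frac{h_1-c_1}{\rho},\qquad g_{V,2}=\frac{h_2-c_2}{\rho},\qquad g_{V,3}=c_1g_{V,1}+c_2g_{V,2}.$$
These three functions have mean zero under $p^i_V$ and absolute value at most $2$. Moreover,
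$$\sum_{j=1}^3g_{V,j}\,h_j(v)=\frac{h_1^2-c_1^2+h_2^2-c_2^2}{\rho}=1.$$

A *term* is a pair $\tau=(\mathbf A,j)$ with $\mathbf A\in\mathbb H(\mathbf C)$ and $j:\mathbf A\setminus\mathbf R\to\{1,2,3\}$. Define
$$\Psi_\tau=\prod_{V\in\mathbf R}\tilde\phi_V\ \prod_{V\in\mathbf A\setminus\mathbf R}g_{V,j(V)}\ \prod_{V\in\mathbf A\setminus\mathbf R}h_{j(V)}(v)\prod_{V\in Pa(\mathbf C)\setminus\mathbf R}\phi_V(v).$$
Then $\sum_j\Psi_{(\mathbf A,j)}=\psi$ for each $\mathbf A$, in every domain.

Assign each factor of the first two products to $V$ itself. Assign each factor of the last two to a child of $V$ in $\mathbf A$, making the same choices in all domains. Such a child exists, since every root of $\mathbf A$ lies in $\mathbf R$ and every member of $Pa(\mathbf C)\setminus\mathbf R$ has a child in $\mathbf C$.

Let $\gamma_{\tau,V}$ be the product of the factors assigned to $V\in\mathbf A$. It is a function of $(v,\mathbf{pa}_V,\mathbf u_V)$ bounded by $2$ in absolute value. It is one mean-zero factor times a function of the parents, so it has mean zero in $v$. The possible exception is $V\in\mathbf R\cap\Delta^i$, where we will not use it.

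*The new model.* For each term, choose a bidirected spanning tree of $\mathbf A$ and place a new independent fair sign on each edge. Let $\sigma_{\tau,V}$ be the product of these signs at $V$, with the empty product equal to $1$. Choose reals $a_{\tau,V}$, for $V\in\mathbf A$, with equal absolute values and product $\delta\mu(\mathbf A)$.

Leave $p^i_V$ unchanged if $V\in\mathbf C\cap\Delta^i$. Otherwise set
$$\hat p^i_V=p^i_V\Big(1+\sum_{\tau=(\mathbf A,j):\ V\in\mathbf A}a_{\tau,V}\,\sigma_{\tau,V}\,\gamma_{\tau,V}\Big).$$
For $\delta$ small in terms of $\mathcal G$ alone, the bracket is at least $1/2$. Hence $\hat p^i_V$ is a positive continuous density, and item 2 holds. The formula depends on the domain only through $p^i_V$, so the required invariances persist.

*Its distributions.* Expand $\prod_{V\in\mathbf D}\hat p^i_V$. In each summand, every variable selects at most one term. If a term $(\mathbf A,j)$ is selected by a nonempty proper subset of $\mathbf A$, some tree edge leaves that subset. Its sign appears once, and the summand averages to zero. Two terms cannot both be selected in full, because both sets contain $\mathbf C$.

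If $\mathbf C\not\subseteq\mathbf D$ or $\mathbf C\cap\Delta^i\ne\emptyset$, no term can be selected in full, so the averaged product is unchanged. Otherwise,
$$\mathbb E_\sigma\prod_{V\in\mathbf D}\hat p^i_V=\Big(1+\delta\psi\sum_{\mathbf A\in\mathbb H(\mathbf C),\ \mathbf A\subseteq\mathbf D}\mu(\mathbf A)\Big)\prod_{V\in\mathbf D}p^i_V.\tag{2}$$
Eqs. (1) and (2) give item 1. Taking $\mathbf D=\mathbf V\setminus\mathbf Z$ shows that any study satisfying (a), (b), or (c) is unchanged. □

We may let the value of a variable carry finitely many extra signs, called *coins*, which no other variable reads. Integration over that variable then includes a sum over its coins. Lemma 2 holds with the same proof, provided $\phi_V$ involves coins only when $V\in\mathbf R$. The coins remain unread by other variables, so summing them out gives an ordinary model.

#### Sending Signals Through a Grove

We use a standard averaging fact.

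**Lemma 3.** *Let $\Xi$ be a compact metric space, and let $H(\mathbf v,\theta,\xi)$ be continuous on $[0,1]^d\times(\mathbb R/\mathbb Z)^{d\times m}\times\Xi$. As $N\to\infty$, uniformly in $\xi$,*
$$\int H\big(\mathbf v,(N^\kappa v_s)_{s\le d,\,1\le\kappa\le m},\xi\big)\,d\mathbf v\ \longrightarrow\ \iint H(\mathbf v,\theta,\xi)\,d\theta\,d\mathbf v .$$

*Proof.* By Stone–Weierstrass, it suffices to treat a product of a function of $\mathbf v$, a function of $\xi$, and a character of $\theta$. The trivial character gives equality. For any other character, the frequency of some $v_s$ is a nonconstant polynomial in $N$, and the Riemann–Lebesgue lemma applies. □

Let $\mathbf B$ and $\mathbf t_1,\dots,\mathbf t_L$ be as in Thm. 1. Take disjoint finite sets $\mathcal R_1,\dots,\mathcal R_L$ of *rounds*. Each round $r$ has a *message* $f_r$, whose form depends on which of two cases holds.

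- **Case A: $Y$ has a child in $\mathbf B$.** The message is any continuous function $f_r(y)\in[-1,1]$.
- **Case B: $Y$ is a root of $\mathbf B$.** The variable $Y$ carries one coin $e_r$ per round, and $f_r=e_r$. We require the marginal law of the coins under every $p^*_Y(\cdot\mid\mathbf{pa}_Y,\mathbf u_Y)$ to be uniform.

**Lemma 4.** *There is $\beta\in(0,1)$, independent of the model, the rounds, and the messages, for which the following holds. There are equivalent models $\mathcal M_N$ such that, for every $l$ and every continuous $\varphi(y)$,*
$$\lim_{N\to\infty}\int\varphi\;Q^*_N[\mathbf V\setminus\mathbf X]\,dy\,d\mathbf f=\int\varphi\;Q^*[\mathbf V\setminus\mathbf X]\prod_{r\in\mathcal R_l}(1+\beta f_r)\,dy\,d\mathbf f\qquad\text{at }\mathbf T=\mathbf t_l .$$

*Proof.* A *step* is a pair $(r,\mathbf C)$ with $\mathbf C\in\mathcal C(\mathbf B)$. Give all rounds and steps distinct positive integers $\kappa(r)$ and $\kappa(r,\mathbf C)$. We apply Lemma 2 once per step, in a fixed order, with $\omega=N^{\kappa(r,\mathbf C)}$. For $r\in\mathcal R_l$, choose the functions $\phi_V$ as follows.

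- For $V\in\mathbf T$, take $\phi_V=b_{l,V}(v)\cos\big(2\pi N^{\kappa(r)}(v-t_{l,V})\big)$. Here $b_{l,V}$ is continuous with values in $[0,1]$. It equals $1$ at $t_{l,V}$ and $0$ at every other value of $V$ among the strata.
- For $V\notin\mathbf T$, list the components $\mathbf C_1,\dots,\mathbf C_d$ with $V\in Pa(\mathbf C_s)$, and write $d_V=d$. If $d=1$, take $\phi_V=1$. If $d\ge2$, take $\phi_V=\cos(2\pi m_sN^{\kappa(r)}v)$ in component $\mathbf C_s$, where $m_s=2^{s-1}$ for $s<d$ and $m_d=2^{d-1}-1$.
- In one component, multiply $\phi_Y$ by $f_r$. In Case A, use a component containing a child of $Y$. In Case B, use the component of $Y$.

By (G1), a root $V$ of $\mathbf C$ lies in $\mathbf W$, or has a child in another component, or is $Y$ in Case B. Accordingly, $\phi_V$ either has mean zero in the phase $N^{\kappa(r)}v$ or is the coin $e_r$.

*The steps are admissible.* We claim that at each step the means of $h_1,h_2$ under the current densities tend to zero uniformly as $N\to\infty$. We claim the same for the mean of $\phi_V$ under the current target density, for each root $V$ of $\mathbf C$.

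Proceed by induction on the step. By item 2 of Lemma 2, the current density of $V$ is a linear combination of boundedly many functions $p^i_V\Pi$, with coefficients free of the value of $V$ and bounded in $N$. Here $p^i_V$ is the original density. The function $\Pi$ is a product of earlier functions $h_1,h_2$ and of functions $\phi_V$ from earlier steps in which $V$ was a root.

No such $\Pi$ involves the phase $N^{\kappa(r,\mathbf C)}v$. A variable is a root at most once per round. So if $V$ is a root now, $\Pi$ involves neither the phase $N^{\kappa(r)}v$ nor the coin $e_r$.

Apply Lemma 3, placing $\mathbf{pa}_V$, $\mathbf u_V$, and the phase offsets in $\xi$. A sinusoid in a fresh phase has limiting mean zero. For a fresh coin, $\Pi$ consists of pure sinusoids and other coins. The limit is then a constant times the mean of a nonempty product of distinct uniform coins, which is zero. This proves the claim.

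*The target law.* All steps are thus admissible for large $N$. In each of them, $\psi=\Phi_{r,\mathbf C}+o(1)$ uniformly, where $\Phi_{r,\mathbf C}=\prod_{V\in Pa(\mathbf C)}\phi_V$ involves no confounder. By (G2), item 1 of Lemma 2 applies to $\mathbf D=\mathbf V\setminus\mathbf X$. Since the densities are positive and $1+\delta\Phi_{r,\mathbf C}\ge1/2$, averaging over the confounders step by step gives, uniformly,
$$Q^*_N[\mathbf V\setminus\mathbf X]=(1+o(1))\,Q^*[\mathbf V\setminus\mathbf X]\prod_r\prod_{\mathbf C\in\mathcal C(\mathbf B)}(1+\delta\Phi_{r,\mathbf C}).\tag{3}$$

Fix $\mathbf T=\mathbf t_l$. In a round of $\mathcal R_{l'}$, each factor $\phi_V$ with $V\in\mathbf T$ now equals $\mathbf 1[t_{l,V}=t_{l',V}]$. By Lemma 3, we may average independently over the remaining phases, one round at a time.

Expand the inner product in (3) over subfamilies of $\mathcal C(\mathbf B)$. For a nonempty proper subfamily, (G3) supplies a variable $V\notin\mathbf T$ for which some but not all of $\mathbf C_1,\dots,\mathbf C_d$ are selected. No signed sum of a nonempty proper subfamily of $m_1,\dots,m_d$ vanishes. The phase of $V$ therefore averages that summand to zero.

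For the full family, each $V\notin\mathbf T$ with $d_V\ge2$ has exactly two vanishing signed sums, so its cosines average to $2^{1-d_V}$. The indicators multiply to $\mathbf 1[l=l']$, because distinct strata differ on $Pa(\mathbf B)$. The round thus contributes $1+\beta f_r\mathbf 1[l=l']$, where
$$\beta=\delta^{|\mathcal C(\mathbf B)|}\prod_{V\in Pa(\mathbf B)\setminus\mathbf T}2^{1-d_V}.\qquad\square$$

### A.2 Theorems and Proofs

*Proof of Theorem 1.* Laws with positive continuous densities are weakly dense, and weak convergence on $[0,1]$ is metrizable. We may therefore assume that each $\nu_l$ has such a density, and we may take iterated limits. Let every $\mathcal R_l$ have $n$ rounds.

In Case A, give each $r\in\mathcal R_l$ the message
$$f_r=\frac{(\nu_l/q_{\mathbf t_l})^{1/n}-1}{\beta},$$
with $q_{\mathbf t_l}$ computed in $\mathcal M$. For large $n$ this lies in $[-1,1]$. The multiplier in Lemma 4 is then $\nu_l/q_{\mathbf t_l}$, so the limiting conditional law is $\nu_l$.

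In Case B, define the positive continuous functions
$$\ell_l(y)=\int Q^*[\mathbf V\setminus(\mathbf X\cup\{Y\})]\,d\mathbf f\ \Big|_{\mathbf T=\mathbf t_l},$$
and let $\nu_l'$ be the density proportional to $\nu_l/\ell_l$. Replacing $p^*_Y$ by $\nu'_l$ would give the conditional law $\nu_l$ at $\mathbf t_l$. We use the coins to carry out this replacement in the limit.

Say that group $l$ *fires* if $\sum_{r\in\mathcal R_l}e_r\ge\beta n/2$. Let $E_l$ be the event that group $l$ fires and no other does. For fair coins, Hoeffding's inequality gives $\alpha_l=\Pr(E_l)\le e^{-\beta^2n/8}$. For large $n$,
$$p^\circ=\frac{p^*_Y-\sum_l\alpha_l\nu'_l}{1-\sum_l\alpha_l}$$
is a positive continuous conditional density, bounded uniformly in $n$.

Generate $Y$ by first tossing fair coins, then drawing $y$ from $\nu'_l$ on $E_l$ and from $p^\circ$ when no $E_l$ occurs. The conditional density of $y$ is still $p^*_Y$. Use this extension in every domain with $Y\notin\Delta^i$, and attach independent fair coins in the others. The data are unchanged.

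Now apply Lemma 4. At $\mathbf t_l$, the multiplier $\prod_{r\in\mathcal R_l}(1+\beta e_r)$ keeps all coins independent and gives those of group $l$ mean $\beta$. By Hoeffding's inequality, $E_l$ now has probability at least $1-Le^{-\beta^2n/8}$. After summing out the coins, the limit in Lemma 4 is therefore the target law with $p^*_Y$ replaced by a density that converges uniformly to $\nu'_l$ as $n\to\infty$. □

*Proof of Corollary 1.* If a grove exists, apply Thm. 1 with $L=1$. Otherwise, item 3 of Thm. 3 gives $\mathbf K=\emptyset$, and item 1 applies. □

*Proof of Corollary 2.* If some $Y$ has no grove, Cor. 1 gives nontrivial bounds for $\varphi(\mathbf y)=y$.

Conversely, choose a grove and a positive continuous density $\nu_Y$ for each $Y\in\mathbf Y$. Run the rounds of all these groves in one construction, with $L=1$ and distinct exponents $\kappa$. Each variable is still a root at most once per round, and the root factors of a variable carrying coins are still coins or pure sinusoids. The proof of Lemma 4 thus applies, and the multipliers of the different groves multiply.

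As in the proof of Thm. 1, we can multiply the target density by $\nu_Y(y)$ for each outcome in Case A. Simultaneously, we can replace $p^*_Y$ by $\nu_Y$ in the limit for each outcome in Case B. The limiting conditional law is proportional to $\ell(\mathbf y)\prod_Y\nu_Y(y)$, where $\ell$ is positive, continuous, and independent of the $\nu_Y$. Concentrating the $\nu_Y$ approaches any point mass. □

*Proof of Theorem 2.* (item 2) Run Alg. 1 with "disturbed" in place of "obstructed". A nonempty output would satisfy (G1), by the proof of Thm. 3, and would have only disturbed components. Hence $\mathbf K=\emptyset$.

Each deleted component $\mathbf C$ avoids $\Delta^i\cup\mathbf Z$ for some study. Conditional probabilities are at most one, which gives the familiar inequality (cf. Manski 1990; Kang and Tian 2006)
$$\lambda\le Q^i[\mathbf V\setminus\mathbf Z]\le Q^i[\mathbf C]=Q^*[\mathbf C]\le1.$$
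Repeat the soundness proof with uniform averages in place of integrals. Deleting a root contributes a constant that cancels on normalization. Each of the at most $|\mathbf V|$ component deletions costs a factor of at most $1/\lambda$. Finally $J=1/k$, which gives the bound.

(item 1) Identify the values with the integers modulo $k$. Let each non-root $V\ne Y$ of $\mathbf B$ choose one child in $\mathbf B$. If $Y\notin\mathbf B$, let $Y$ choose one too. For $V\in\mathbf B$, let $s_V$ be the sum of the values of the variables that chose $V$, and put $L_{\mathbf C}=\sum_{V\in\mathbf C}(v-s_V)$. By (G1),
$$\sum_{\mathbf C\in\mathcal C(\mathbf B)}L_{\mathbf C}=\pm y+\sum_{W\in\mathbf W\text{ a root of }\mathbf B}w.\tag{4}$$

Fix a configuration $\mathbf v^0$ extending the given $(\mathbf x,y,\mathbf w)$. In the target, set $v=s_V+\varepsilon_V$ for $V\in\mathbf B$. Independently across components, let $(\varepsilon_V)_{V\in\mathbf C}$ be uniform subject to having sum $L_{\mathbf C}(\mathbf v^0)$. To realize this, put a uniform confounder on each edge of a bidirected spanning tree, add it at one end, subtract it at the other, and add the constant at one vertex. Let variables outside $\mathbf B$ be independent uniform noise. In domain $i$, do the same for the variables in $\Delta^i$.

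Every proper subfamily of $(\varepsilon_V)_{V\in\mathbf C}$ is jointly uniform. Since every study disturbs every component, all the data are uniform. In the target under $do(\mathbf x)$, the configuration $\mathbf v^0$ has positive probability, and (4) shows that $\mathbf W=\mathbf w$ forces $Y=y$.

Finally, replace each variable independently by uniform noise with probability $\eta>0$. The model becomes strictly positive, the data remain uniform, and $P^*_{\mathbf x}(y\mid\mathbf w)\to1$ as $\eta\to0$. Applying this to another value of $Y$ gives the bound $0$. □

### A.3 Runtime Analysis of the Algorithm

Let $v=|\mathbf V|$, and let $z\geq1$ be the number of studies. By Lemma 1, clause (c) can be tested for one set and one study with at most $v$ deletions, in time $O(v^3)$. Any two components encountered by Alg. 1 are nested or disjoint, so at most $2v$ distinct sets need testing. The remaining graph operations take $O(v^3)$ time. Computing $\mathbf K$ and listing the factors that enter $\Lambda$ therefore takes $O(v^4z)$ time, the same bound that Lee, Correa, and Bareinboim (2020) obtain for exact transport.

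## References

Akbari, S.; Etesami, J.; and Kiyavash, N. 2022. Experimental design for causal effect identification. arXiv:2205.02232.

Balke, A., and Pearl, J. 1997. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Bareinboim, E., and Pearl, J. 2014. Transportability from multiple environments with limited experiments: Completeness results. In *NeurIPS*.

Duarte, G.; Finkelstein, N.; Knox, D.; Mummolo, J.; and Shpitser, I. 2024. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association* 119.

Evans, R. J. 2018. Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Felekis, Y.; Giampouras, P.; Zennaro, F. M.; and Damoulas, T. 2026. Generalised transportability via causal abstractions. arXiv:2608.15645.

Gunsilius, F. F. 2021. Nontestability of instrument validity under continuous treatments. *Biometrika* 108. Preprint arXiv:1806.09517.

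Jalaldoust, K.; Bellot, A.; and Bareinboim, E. 2024. Partial transportability for domain generalization. In *NeurIPS*.

Kang, C., and Tian, J. 2006. Inequality constraints in causal models with hidden variables. In *UAI*.

Kilbertus, N.; Kusner, M. J.; and Silva, R. 2020. A class of algorithms for general instrumental variable models. In *NeurIPS*.

Kivva, Y.; Etesami, J.; and Kiyavash, N. 2023. On identifiability of conditional causal effects. In *UAI*.

Kivva, Y.; Mokhtarian, E.; Etesami, J.; and Kiyavash, N. 2022. Revisiting the general identifiability problem. In *UAI*.

Lee, S.; Correa, J. D.; and Bareinboim, E. 2019. General identifiability with arbitrary surrogate experiments. In *UAI*.

Lee, S.; Correa, J. D.; and Bareinboim, E. 2020. General transportability – synthesizing observations and experiments from heterogeneous domains. In *AAAI*. Technical Report R-53, Columbia University.

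Manski, C. F. 1990. Nonparametric bounds on treatment effects. *American Economic Review* 80.

Melnychuk, V.; Frauen, D.; and Feuerriegel, S. 2023. Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. arXiv:2306.01424.

Pearl, J. 1995. On the testability of causal models with latent and instrumental variables. In *UAI*.

Shah, R. D., and Peters, J. 2020. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*.

Tian, J. 2002. *Studies in Causal Reasoning and Learning*. Ph.D. dissertation, University of California, Los Angeles.

Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. In *AAAI*.
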